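# APPROXIMATING SIZE RESTRICTED IDEAL PROBLEMS WITH WEIGHTS OF ARBITRARY SIGN

Claude

*Autonomous unpublished manuscript*

Prescribing the size of an ideal makes the maximum weight ideal problem hard. This paper asks on which orders the loss caused by that restriction can be approximated when the weights have arbitrary signs. Suppose that the comparability graph does not have the once subdivided $K_h$ as an induced minor. For fixed $h$ and $\varepsilon$, we find in quasi-polynomial time an ideal whose size misses the target by at most an $\varepsilon$-fraction of the total size, and whose loss is at most $1+\varepsilon$ times the least loss at the exact size. This covers all three-dimensional orders and all orders whose cover graphs exclude a fixed minor. With general element sizes, no such scheme exists in dimension four, assuming the Small Set Expansion Hypothesis and that NP has no quasi-polynomial algorithms.

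---

Let the elements of a finite ordered set $P$ be the blocks of an ore body, where $u<v$ means that $u$ must be removed before $v$ can be reached. Block $v$ has a *size* $s(v)\ge 0$ and a *weight* $w(v)$, which is positive for ore and negative for waste. The feasible pits are the *ideals* of $P$, that is, the downward closed subsets. The largest weight $W$ of an ideal can be found by a minimum cut computation (Picard 1976).

Now suppose that the pit must have a prescribed size $k$. Faigle and Kern (1994) proved this problem NP-complete already for $s\equiv1$ and orders of height 1, and they solved the case $s\equiv 1$ on rooted trees. They asked which wider classes of orders are tractable and what can be said about the LP-relaxation. We address both questions from the side of approximation.

All data are rational, $n=|P|\ge2$, $s(P)>0$, and some ideal is assumed to have size $k$. Put

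$$\operatorname{loss}(I)=W-w(I),\qquad \Delta=\min\{\operatorname{loss}(I): I \text{ ideal},\ s(I)=k\}.$$

Thus $\Delta$ is the price of the size restriction. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is an ideal $I$ with

$$|s(I)-k|\le\varepsilon\, s(P)\qquad\text{and}\qquad \operatorname{loss}(I)\le(1+\varepsilon)\Delta .$$

This is a demanding measure of error. Gains and expenses may cancel almost completely, so $\Delta$ can be arbitrarily small compared with the weights. Minimum bisection is a special case. Approximating the total of a nonnegative weighting, as one does for knapsack problems, gives no such guarantee.

The relevant obstruction is the following. Two sets *touch* if an element of one is comparable with, or equal to, an element of the other. A set is *connected* if it is connected in the comparability graph. For $h\ge2$, we say that $P$ *spans* $K_h$ if there are

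- nonempty connected sets $B_1,\dots,B_h$, no two of which touch, and
- pairwise incomparable elements $e_{ij}=e_{ji}$ $(i\ne j)$ such that $e_{ij}$ touches $B_i$ and $B_j$ but no other $B_l$.

Such a system exhibits the once subdivided $K_h$ as an induced minor of the comparability graph.

Our main result (Theorem 2) is that if $P$ does not span $K_h$, then an $\varepsilon$-solution can be found in time $n^{O(h^4\varepsilon^{-14}\log^3 n)}$ times a polynomial in the input length. Section 1 shows, conversely, that an order spanning $K_m$ can simulate every graph partitioning problem with one size constraint on $m$ vertices. Section 3 shows that three-dimensional orders, and the slope orders of open pit mining, never span $K_5$.

Kolliopoulos and Steiner (2007) gave a fully polynomial scheme for the knapsack version on two-dimensional orders. Bentert, Fomin and Golovach (2026) solve related cardinality restricted problems on planar graphs exactly, in time subexponential in $k$. The closest earlier result is due to Fox, Klein and Mozes (2015), who compute $\varepsilon$-solutions for bisection of undirected planar graphs in polynomial time. Our scheme is slower, but it needs no embedding and allows arbitrary weights. It also applies to orders, such as the three-dimensional grid, whose cover graphs have arbitrarily large complete minors.

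We borrow two ideas. Conditioning a lifted relaxation to remove correlations goes back to Barak, Raghavendra and Steurer (2011) and Guruswami and Sinop (2011), and for cardinality constraints to Raghavendra and Tan (2012). Extracting an induced minor from random flow paths is due to Korhonen and Lokshtanov (2024), following Matoušek (2014). What is new is the link between the two. We remove correlations with respect to a measure that moves with the conditioning, and we use a directed distance under which touching paths force a correlation.

We do not obtain an exact algorithm. Section 4 says what remains open.

### 1. A HARDNESS RESULT

In a system as above, each $e_{ij}$ is either *upper* or *lower*: it lies above, or it lies below, all the elements of $B_i\cup B_j$ with which it is comparable. Indeed, if $b<e_{ij}<b'$, then $b$ and $b'$ lie in the same set, say $B_i$. An element of $B_j$ comparable with $e_{ij}$ would then be comparable with $b$ or $b'$.

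**Theorem 1.** *Suppose we are given an order spanning $K_m$, together with the sets $B_i$ and the elements $e_{ij}$. Let $G$ be a graph on $\{1,\dots,m\}$ with nonnegative integral vertex and edge weights. In polynomial time one can put sizes and weights on a suborder so that the following holds for every $k$ that is the weight of a vertex set.*

*The value $\Delta$ is the least weight of a cut with one side of weight $k$. Every $\varepsilon$-solution $I$ yields a vertex set of weight $s(I)$ whose cut has weight at most $(1+\varepsilon)\Delta$.*

**Proof.** Keep only the $B_i$ and the $e_{ij}$. Give one element of $B_i$ the weight of vertex $i$ as its size. All other sizes are zero.

Let $E$ be the total edge weight. Give capacity $2E+1$ to every comparable pair inside a set $B_i$. For each edge $ij$, choose one element of $B_i$ and one of $B_j$ comparable with $e_{ij}$, and give the two resulting pairs the weight of $ij$ as capacity. The total capacity of the pairs $u<v$ with $u\in I$ and $v\notin I$ is a linear function of the incidence vector of the ideal $I$. Call it $-w(I)$. Then $W=0$.

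For a vertex set $U$, take the $B_i$ with $i\in U$, the upper $e_{ij}$ with both indices in $U$, and the lower $e_{ij}$ with at least one index in $U$. This is an ideal. Its size is the weight of $U$, and its loss is the weight of the cut.

Conversely, an ideal of loss at most $2E$ splits no $B_i$, so it determines a set $U$. It separates one of the two pairs of every edge leaving $U$. Hence its loss is at least the weight of the cut. ∎

**Corollary 1.** *Assume the Small Set Expansion Hypothesis and that NP has no quasi-polynomial algorithms. Consider a class of orders, closed under suborders, in which a member spanning $K_m$ can be constructed with its system in time polynomial in $m$. Then $\frac1{10}$-solutions, for general sizes, cannot be found on this class in quasi-polynomial time. The orders of dimension at most four form such a class.*

**Proof.** Raghavendra, Steurer and Tulsiani (2012) prove that, under the hypothesis, there is a constant $a>0$ such that for arbitrarily small $\eta>0$ it is NP-hard to distinguish the following weighted graphs:

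- those with a set of volume $1/2$ and expansion at most $\eta$;
- those in which every set of volume between $1/10$ and $1/2$ has expansion at least $a\sqrt\eta$.

Use the volumes as vertex weights. In the first case, Theorem 1 turns a $\frac1{10}$-solution into a cut whose smaller side has volume at least $2/5$ and expansion below $2\eta$. This distinguishes the two cases.

For the last assertion, order the following points componentwise, where $1\le i,j\le m$ and $M=m+1$:

$$a_i=(i,-i,-M,-M),\qquad b_j=(-M,-M,j,-j),\qquad f_{ij}=(i,-i,j,-j).$$

Take $B_i=\{a_i,f_{ii},b_i\}$ and $e_{ij}=f_{ij}$ for $i<j$. ∎

### 2. RELAXING THE SIZE CONSTRAINT

**Theorem 2.** *Given $h$, $\varepsilon$ and an order $P$ that does not span $K_h$, with arbitrary weights and nonnegative sizes, an $\varepsilon$-solution can be computed in time $n^{O(h^4\varepsilon^{-14}\log^3 n)}$ times a polynomial in the input length.*

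The proof solves a lifted linear program and conditions it until every element is correlated with only a small part of $P$. The fractional elements then fall into small pieces, which can be rounded separately.

Scale $w$ to be integral. Adjoin a least element $\hat0$, regarded as a member of every ideal, and a greatest element $\hat1$, regarded as a member of none. Call the enlarged order $\hat P$. Vectors $x\in\mathbb R^P$ are extended by $x_{\hat0}=1$ and $x_{\hat1}=0$.

**Lemma 1.** *One can compute in polynomial time integers $c(u,v)\ge0$, for $u<v$ in $\hat P$, such that*

$$W-w\cdot x=c(x):=\sum_{u<v}c(u,v)(x_u-x_v)\qquad\text{for all }x.$$

**Proof.** The program that maximizes $w\cdot x$ subject to $x_u\ge x_v$ for all $u<v$ is totally unimodular and has value $W$. Take an integral optimal dual solution. ∎

Thus $\operatorname{loss}(I)$ is the total capacity $c(u,v)$ of the pairs *cut* by $I$, that is, those with $u\in I$ and $v\notin I$.

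We use the relaxation of Sherali and Adams (1990). Fix $B>0$. A *local solution of level $d$* assigns to every set of at most $d$ elements a probability distribution on the ideals of that suborder, consistently under restriction. Let $x_v$ be the probability that $v$ is chosen. We require that

$$s\cdot x=k\qquad\text{and}\qquad c(x)\le B. \tag{1}$$

We also require (1) for the conditional marginals given any event of positive probability that fixes at most $d-1$ elements.

After multiplication by the probability of the event, these constraints form a linear program of size $n^{O(d)}$. It is feasible whenever $B\ge\Delta$. Conditioning on the status of one element gives a local solution of level $d-1$.

For a local solution, define

$$y(v)=\frac13\left(\frac1n+\frac{s(v)}{s(P)}+\frac1B\sum_{u>v}c(v,u)(x_v-x_u)\right)\qquad(v\in P).$$

Then $y>0$ and $y(P)\le1$, and $y$ is an affine function of $x$. Write $\operatorname{cov}(p,v)$ for the covariance of the events that $p$ and $v$ are chosen.

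**Lemma 2.** *Let $\gamma>0$. From a local solution of level $d=\lceil\gamma^{-1}\ln 2n\rceil+3$, one can compute a local solution of level at least 3 that satisfies, with its own measure $y$,*

$$\sum_{v\in P}y(v)\operatorname{cov}(p,v)^2<\gamma\qquad\text{for all }p\in P. \tag{2}$$

**Proof.** Let $q(t)=1+t(1-t)$, and consider the potential

$$\Psi=\sum_{v\in P}y(v)\ln\frac{q(x_v)}{y(v)}.$$

Since $y(v)\le1\le q(x_v)\le5/4$, the log-sum inequality gives $0\le\Psi\le\ln2n$.

Suppose that $p$ violates (2). Then $0<x_p<1$. Draw the status of $p$ at random and condition on it, obtaining $x'$, $y'$ and $\Psi'$. We have $\mathbb Ex'=x$ and $\mathbb Ey'=y$. Moreover,

$$\mathbb E\,q(x'_v)=q(x_v)-\operatorname{Var}x'_v,\qquad \operatorname{Var}x'_v=\frac{\operatorname{cov}(p,v)^2}{x_p(1-x_p)}\ge4\operatorname{cov}(p,v)^2 .$$

The function $(y,q)\mapsto y\ln(q/y)$ is jointly concave. Hence

$$\mathbb E\Psi'\le\sum_v y(v)\ln\frac{q(x_v)-\operatorname{Var}x_v'}{y(v)}\le\Psi-\frac45\sum_vy(v)\operatorname{Var}x'_v\le\Psi-3\gamma .$$

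So one of the two outcomes lowers the potential by at least $3\gamma$. Some sequence of at most $d-3$ conditionings therefore reaches (2). We find it by trying both outcomes at each step. ∎

We shall need the approximate max-flow min-cut theorem for vertex capacities (Leighton and Rao 1999; Feige, Hajiaghayi and Lee 2008), in the following form.

**Fact.** *There are a constant $\kappa\ge1$ and a polynomial algorithm with the following property. Let $\pi$ be a positive probability measure on the $N\ge2$ vertices of a graph, and let $\Lambda\ge2$. Suppose there is no random path whose ends are independent with law $\pi$ and which visits each vertex $v$ with probability at most $\Lambda\pi(v)$. Then the algorithm finds a partition $(X,Y,X')$ of the vertices, with no edge between $X$ and $X'$ and with $X\cup Y$ and $X'\cup Y$ nonempty, such that*

$$\pi(Y)\le\frac{\kappa\log_2 N}{\Lambda}\,\pi(X\cup Y)\,\pi(X'\cup Y).$$

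Choose the parameters

$$\delta=\frac\varepsilon6,\qquad r=\frac{\delta^2}8,\qquad \sigma=\frac{\varepsilon r}6,\qquad \varphi=\frac{\sigma}{2\log_2(2/\sigma)},$$

$$\Lambda=\frac{\kappa\log_2 n}{\varphi},\qquad \beta=\frac{\sigma}{3h^4\Lambda^2},\qquad \gamma=\frac{\beta\delta^4}{16}.$$

The level in Lemma 2 is then $d=O(h^4\varepsilon^{-14}\log^3n)$. From now on, fix a local solution of level at least 3 that satisfies (2).

A *zigzag* is a sequence $a_0,\dots,a_t$ in $\hat P$ in which consecutive elements are comparable. Its *length* is the total decrease of $x$ along it:

$$\sum_i\max(0,\,x_{a_{i-1}}-x_{a_i}).$$

Let $\rho(u,v)$ be the least length of a zigzag from $u$ to $v$. Then $\rho$ satisfies the triangle inequality, and $\rho(u,v)\ge x_u-x_v$. Since $x$ reverses the order, we also have

$$\rho(v,u)=0\quad\text{and}\quad\rho(u,v)=x_u-x_v\qquad\text{whenever }u\le v.$$

Put $V=\{v\in P:\delta/2\le x_v<1-\delta\}$. For $p\in V$, let

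$$D(p)=\{v\in V:\rho(p,v)\le r\},\qquad D^+(p)=\{v\in V:\rho(p,v)\le2r\}.$$

These sets are approximate principal ideals.

**Lemma 3.** *For all $p\in V$, we have $y(D^+(p))\le\beta$.*

**Proof.** Let $\Pr(a,\bar b)$ be the probability that $a$ is chosen and $b$ is not. For comparable $a$ and $b$ it equals $\max(0,x_a-x_b)$. The distributions on triples give

$$\Pr(p,\bar b)\le\Pr(p,\bar a)+\Pr(a,\bar b).$$

By induction along a zigzag, $\Pr(p,\bar v)\le\rho(p,v)$. For $v\in D^+(p)$, it follows that

$$\operatorname{cov}(p,v)=x_p(1-x_v)-\Pr(p,\bar v)\ge\delta^2/2-2r=\delta^2/4 .$$

Now (2) gives $y(D^+(p))\le16\gamma/\delta^4=\beta$. ∎

The next lemma is the only place where the hypothesis on $P$ is used.

**Lemma 4.** *One can compute a partition $V=S\cup U_1\cup\dots\cup U_m$ in which every part has $y$-measure at most $\sigma$ and no set $D(p)$ meets two of the $U_j$.*

**Proof.** Let $\Gamma$ be the graph on $V$ in which two elements are adjacent if they lie in a common set $D(p)$. Consider $U\subseteq V$ with $y(U)>\sigma$, and let $\pi=y/y(U)$ on $U$. By Lemma 3, $|U|\ge2$.

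**Claim.** *The graph $\Gamma[U]$ has no random path as in the Fact.*

Suppose that it has one. Its expected number of vertices is at most $\Lambda$.

We *realize* a path of $\Gamma[U]$ as follows. For each edge $vv'$, choose a *center* $p$ with $v,v'\in D(p)$, and choose zigzags of length at most $r$ from $p$ to $v$ and to $v'$. A path with a single vertex is realized by that vertex, which is also its center. Let $R$ be the set of all elements used. Then $R$ is connected, and the path has no more centers than vertices.

For every $a\in R$, there are a center $p$ and a vertex $v$ of the path with

$$\rho(p,a)\le r\qquad\text{and}\qquad\rho(a,v)\le r.$$

In particular $0<x_a<1$, so $R\subseteq P$.

Let $R$ and $R'$ realize two independent random paths. Suppose that $a\le a'$ with $a\in R$ and $a'\in R'$. For a suitable center $p'$ of the second path and a suitable vertex $v$ of the first,

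$$\rho(p',v)\le\rho(p',a')+\rho(a',a)+\rho(a,v)\le2r .$$

So the first path visits $D^+(p')$. For a fixed $p'$, this has probability at most $\Lambda\beta/\sigma$ by Lemma 3. Summing over the centers and adding the symmetric case, we obtain

$$\Pr(R\text{ and }R'\text{ touch})\le2\Lambda^2\beta/\sigma=\frac{2}{3h^4}. \tag{3}$$

Let $H$ be the graph obtained from $K_h$ by replacing each edge $ij$ with a path $i,\ (i,j),\ (j,i),\ j$. It has fewer than $3h^2/2$ edges. Map its vertices independently into $U$ according to $\pi$. For each edge of $H$, independently draw the random path conditioned on having the corresponding ends, and realize it.

Disjoint edges of $H$ receive independent paths with the original law. There are fewer than $9h^4/8$ such pairs of edges. By (3), there is an outcome in which disjoint edges never have touching realizations.

In this outcome, let $B_i^0$ be the union of the realizations of the edges at $i$. Let $M_{ij}$ be the realization of the middle edge between $(i,j)$ and $(j,i)$. All these sets are connected. No two $B_i^0$ touch, and no two $M_{ij}$ touch. The set $M_{ij}$ meets $B_i^0$ and $B_j^0$ and touches no other $B_l^0$.

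For $i<j$, take a zigzag $b,a_1,\dots,a_t,b'$ from $B_i^0$ to $B_j^0$ with interior in $M_{ij}$ and with $t$ minimal. Then $t\ge1$, and $a_t$ is the only interior element that touches $B_j^0$. Add $a_1,\dots,a_{t-1}$ to $B_i^0$ and put $e_{ij}=a_t$. The resulting system shows that $P$ spans $K_h$. This contradiction proves the claim.

Now start with the single part $V$ and with $S=\emptyset$. As long as some part $U$ has $y(U)>\sigma$, apply the Fact to $\Gamma[U]$. Move $Y$ into $S$, and replace $U$ by $X$ and $X'$.

If $y(X)\le y(X')$, then $y(Y)\le\varphi\,(y(X)+y(Y))$. Hence $X\neq\emptyset$ and $y(Y)\le2\varphi\,y(X)$. Charge $y(Y)$ to the elements of $X$ in proportion to $y$. Each charge at least halves the measure of the part containing the element, so an element is charged at most $\log_2(2/\sigma)$ times. Therefore

$$y(S)\le2\varphi\log_2(2/\sigma)=\sigma .$$

No edge of $\Gamma$ joins two final parts, and each $D(p)$ is a clique of $\Gamma$. ∎

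**Lemma 5.** *One can compute an ideal $I$ with $|s(I)-k|\le\varepsilon s(P)$ and $\operatorname{loss}(I)\le(1+\varepsilon)B$.*

**Proof.** Let $\tilde x_v$ be the number in $[0,1]$ closest to $(x_v-\delta)/(1-2\delta)$. Then $|\tilde x_v-x_v|\le\delta$. Put

$$J=\{v\in P:x_v\ge1-\delta\},\qquad F=\{v\in P:\delta<x_v<1-\delta\}.$$

By Lemma 4, the set $F$ is partitioned into

$$C=\{p\in F:D(p)\subseteq S\}\qquad\text{and}\qquad F_j=\{p\in F:D(p)\cap U_j\ne\emptyset\}\quad(1\le j\le m).$$

Since $p\in D(p)$, we have $C\subseteq S$ and $F_j\subseteq U_j\cup S$. If $u<v$ both lie in $F$, then $D(u)\subseteq D(v)$. Consequently,

$$u\in F_j\ \Rightarrow\ v\in F_j,\qquad\qquad v\in F_j\ \Rightarrow\ u\in F_j\cup C. \tag{4}$$

For $0<\theta<r$, let

$$A=\{v\in\hat P:\rho(C,v)\le\theta\},\qquad\text{where }\rho(C,v)=\min_{p\in C}\rho(p,v).$$

If $C$ is empty, so is $A$. The set $A$ is downward closed and contains $C$. Each $v\in A$ has $x_v>\delta-r\ge\delta/2$. Hence $\hat1\notin A$, and every element of $(A\cap P)\setminus J$ lies in some $D(p)$ with $p\in C$. Thus

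$$(A\cap P)\setminus J\subseteq S. \tag{5}$$

For thresholds $\tau_0,\tau_1,\dots,\tau_m\in(0,1]$, define

$$I_j=\{v\in F_j:\tilde x_v\ge\tau_j\},\qquad I=J\cup(A\cap P)\cup I_1\cup\dots\cup I_m .$$

By (4), $I$ is an ideal. The threshold $\tau_0$ is used only for accounting.

Give a pair $u<v$ the *index* $j$ if $u$ or $v$ lies in $F_j$, and the index $0$ if there is no such $j$. By (4), the index is well defined. Every pair of index $j$ that is cut by $I$ satisfies one of the following conditions:

(a) $u\in A\cap S$ and $v\notin A$;

(b) $\tilde x_v<\tau_j\le\tilde x_u$.

Indeed, if $u\in(A\cap P)\setminus J$, then (a) holds by (5). Otherwise $u\in J\cup\{\hat0\}$ or $u\in I_j$, and so $\tilde x_u\ge\tau_j$. Since $v\notin I$, either $v\in F_j\setminus I_j$ or $\tilde x_v=0$. This gives (b).

*Pairs of type (a).* We have $\rho(C,v)\le\rho(C,u)+x_u-x_v$. For uniformly random $\theta$, a pair with $u\in S$ is therefore of type (a) with probability at most $(x_u-x_v)/r$. The expected capacity of these pairs is at most

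$$\frac1r\sum_{u\in S}\sum_{v>u}c(u,v)(x_u-x_v)\le\frac{3B\,y(S)}r\le\frac{\varepsilon B}2 .$$

Fix a value of $\theta$ that achieves this bound. Only $O(n)$ values need to be tried.

*Pairs of type (b).* Let $g_j(\tau_j)$ be the capacity of the pairs of index $j$ that satisfy (b). For uniformly random thresholds,

$$\sum_j\mathbb E\,g_j\le\frac{c(x)}{1-2\delta}\le\Big(1+\frac\varepsilon2\Big)B,\qquad \sum_{j\ge1}\mathbb E\,s(I_j)=\sum_{v\in F\setminus C}s(v)\tilde x_v . \tag{6}$$

Each threshold has at most $n+1$ essentially different values. Consider the linear program that chooses a distribution on these values for each $j$ and minimizes $\sum_j\mathbb Eg_j$, subject to the equation in (6). It has one constraint for each $j$ and one further constraint. A basic optimal solution therefore uses a single value for all $j$ but at most one, and two values for that one. Of these two, choose the value with smaller $g_j$.

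Then $\sum_jg_j\le(1+\varepsilon/2)B$. Together with the bound for type (a), this gives $\operatorname{loss}(I)\le(1+\varepsilon)B$.

*The size.* Every set $X\subseteq P$ has $s(X)\le3y(X)s(P)$. The last choice changes $\sum_j s(I_j)$ by at most $s(F_j)\le6\sigma s(P)$. The contribution of $C$ to $s\cdot\tilde x$, and the additional contribution of $A$ to $s(I)$, both lie between $0$ and $s(S)\le3\sigma s(P)$. Finally, $|s\cdot\tilde x-k|\le\delta s(P)$. Hence

$$|s(I)-k|\le(\delta+9\sigma)s(P)\le\varepsilon s(P).\qquad∎$$

**Proof of Theorem 2.** Let $d$ be as in Lemma 2. If a local solution of level $d$ exists for $B=1/2$, then Lemmas 2–5 give an ideal of admissible size with loss less than 1. Losses are integral, so its loss is zero.

Otherwise $\Delta\ge1$. Find by binary search the least positive integer $B$ for which a local solution of level $d$ exists. Then $B\le\Delta$, and the same lemmas give an $\varepsilon$-solution. Every step takes time $n^{O(d)}$ times a polynomial in the input length. ∎

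The error may also be measured against the LP-relaxation of Faigle and Kern, provided that the deviation in size is valued at its shadow price. Let $L$ be the maximum of $w\cdot x$ over the order reversing vectors $x\in[0,1]^P$ with $s\cdot x=k$. Let $\lambda$ be an optimal multiplier of this equation, and let $\mathrm{OPT}$ be the largest weight of an ideal of size $k$.

**Corollary 2.** *If $P$ does not span $K_h$, then in the time of Theorem 2 one can find an ideal $I$ with $|s(I)-k|\le\varepsilon s(P)$ and*

$$w(I)-\lambda\,(s(I)-k)\ \ge\ \mathrm{OPT}-\varepsilon\,(L-\mathrm{OPT}).$$

**Proof.** Apply Theorem 2 to $w-\lambda s$. By duality and total unimodularity, the maximum of this weighting over all ideals is $L-\lambda k$. Hence $\Delta=L-\mathrm{OPT}$. ∎

For average weights, let $a^*$ be the maximum of $w(I)/|I|$ over all nonempty ideals, and let $a_k$ be its maximum over the ideals of cardinality $k$.

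**Corollary 3.** *Fix $h$, $\varepsilon$ and $\alpha>0$. If $P$ does not span $K_h$ and $k\ge\alpha n$, then in quasi-polynomial time one can find an ideal $I$ with $\big||I|-k\big|\le\varepsilon k$ and*

$$a^*-\frac{w(I)}{|I|}\le(1+\varepsilon)(a^*-a_k).$$

**Proof.** The value $a^*$ is computable in polynomial time (Faigle and Kern 1994). For the weighting $w-a^*$ we have $W=0$, and the loss of $I$ is $a^*|I|-w(I)$. Apply Theorem 2 with $s\equiv1$ and accuracy $\alpha\varepsilon/3$. Then divide by $|I|\ge(1-\varepsilon/3)k$. ∎

### 3. THREE-DIMENSIONAL ORDERS

Call $P$ a *cone order* if its elements are points of $\mathbb R^3$ and there is a pointed convex cone $\mathcal K\neq\{0\}$ such that $u\le v$ exactly when $v-u\in\mathcal K$. The nonnegative orthant gives the orders of dimension at most three. A circular cone gives the precedences of an open pit with a uniform slope, and also the containment orders of disks in the plane.

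**Theorem 3.** *(i) No cone order spans $K_5$. (ii) If the cover graph of $P$ has no $K_h$ minor, then $P$ does not span $K_h$.*

**Proof.** (i) Suppose that a cone order spans $K_5$, and fix $b_i\in B_i$. Join $b_i$ to $b_j$ by a zigzag in $B_i\cup\{e_{ij}\}\cup B_j$, drawn with straight segments. Project to a plane along a nonzero vector of $\mathcal K$. This is a continuous map of $K_5$ into the plane. By the van Kampen–Flores theorem (see Matoušek 2003), the images of two vertex-disjoint edges meet.

So there is a point $z$ on a segment $u\le v$ of one zigzag, and a point $z'$ on a segment $u'\le v'$ of the other, with $z'-z\in\mathcal K$, say. Then

$$v'-u=(v'-z')+(z'-z)+(z-u)\in\mathcal K ,$$

that is, $u\le v'$. But the sets belonging to vertex-disjoint edges do not touch.

(ii) Suppose that $P$ spans $K_h$. Start branch set $i$ with all elements lying weakly between two elements of $B_i$. These sets are disjoint and are connected in the cover graph.

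For $i<j$, choose saturated chains from $e_{ij}$ to $B_i$ and to $B_j$. They run in the same direction. Let $z_{ij}$ be their common element farthest from $e_{ij}$. Add $z_{ij}$ and the rest of the first chain to branch set $i$. Add the part of the second chain strictly beyond $z_{ij}$ to branch set $j$. The branch sets remain connected and are now pairwise adjacent.

It remains to check that they are disjoint. By symmetry, consider an element $z$ added to branch set $i$ with $b\le z\le e_{ij}$ for some $b\in B_i$. For $l\ne i$, it cannot lie weakly below an element of $B_l$. So if $z$ also belongs to branch set $l$, then $b'\le z\le e_{lt}$ for some $b'\in B_l$ and some $t$. Now $e_{ij}$ touches $B_l$ and $e_{lt}$ touches $B_i$, which forces $\{l,t\}=\{i,j\}$. The choice of $z_{ij}$ excludes this. Hence the cover graph has a $K_h$ minor. ∎

**Corollary 4.** *For every fixed $\varepsilon$, an $\varepsilon$-solution can be found in time $n^{O(\log^3n)}$ times a polynomial in the input length on all cone orders, and in particular on all three-dimensional orders. The same holds for orders whose cover graphs exclude a fixed minor.*

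The algorithm uses only the order relation, so no geometric representation has to be supplied. Under the assumptions of Corollary 1, and for general sizes, three is thus the largest dimension that admits such a scheme.

### 4. REMARKS AND OPEN PROBLEMS

Theorem 2 remains quasi-polynomial as long as $h$ and $1/\varepsilon$ are polylogarithmic in $n$. Corollary 1 applies once $h$ can be made a fixed power of $n$. Theorem 1 still simulates arbitrary graphs on $h$ vertices in the range between, but a hardness conclusion there would need a stronger complexity assumption.

The tolerance in size is a fraction of $s(P)$. Theorem 2 therefore says little when $k$ is very small compared with $s(P)$. Can the tolerance be reduced to $\varepsilon k$? Can the running time be made polynomial for fixed $h$ and $\varepsilon$?

The main question left open is the exact one. Is the cardinality restricted maximum weight ideal problem solvable in quasi-polynomial time on three-dimensional orders, or on all orders that do not span a fixed $K_h$? Our rounding changes both the size and the weight slightly, and we do not know how to avoid either change.
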